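# On the Critical Radius for Best-Case Optimality of Linear Policies in Small Gaussian-Centered Sinkhorn Ambiguity Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear policies are optimal against the least favorable noise in a Sinkhorn ambiguity set with Gaussian center and Gaussian reference. We ask whether they are also optimal for the most favorable noise, and how much they can lose on the rest of the set. We consider finite-horizon output-feedback linear quadratic control with independent zero-mean noise blocks, each of which affects the nominal cost. The regularization $\epsilon$ is small, and every radius exceeds its smallest feasible value by the same small amount $r$. Let $k$ be the least number of blocks that enter a nonzero linear combination of the outputs. We prove that the best case is Gaussian and linear if $r\le c_1\epsilon^{2k/(2k-1)}$, whereas nonlinear policies do strictly better if $r\ge c_2\epsilon^{2k/(2k-1)}$, for constants $c_1,c_2>0$. The largest loss from linearity over the set has order $r+\min\{1,r/\epsilon\}^k$, and so does the minimax regret over all causal policies. For the usual noise blocks and linearly independent sensors, the critical exponent is $4/3$. In that case, with invertible dynamics and uniform conditioning bounds, $c_1$ and $c_2$ do not depend on the horizon.

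## I. Introduction

For a partially observed linear system with Gaussian noise, the expected quadratic cost is minimized by the Linear Quadratic Gaussian (LQG) policy [2]. Distributionally robust (DR) control replaces the single noise law with an ambiguity set and minimizes the worst-case cost. Linear or affine policies remain optimal for Gaussian-centered sets defined by the Wasserstein distance [3], [4] or the Kullback-Leibler (KL) divergence [5], and in more general models [6], [7]. Cescon, Martin, and Ferrari-Trecate [1] proved this for the Sinkhorn discrepancy, which adds a KL term of weight $\epsilon$ to the transport cost.

These results show that a linear policy is the best response to one member of the set, the least favorable one. The true noise may be any other member, which raises two questions. Is a linear policy also optimal at the other extreme, so that both ends of the range of optimal costs are LQG values? And how much can be lost, anywhere in the set, by using a linear policy?

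The closest results concern static estimation. Fauß and coauthors found that the most favorable law in a Gaussian-centered KL ball is Gaussian, when the ball constrains either the signal alone [8] or the joint law of signal and observation [9]. For independent non-Gaussian signal and noise, [9, Sec. IV-B] relaxes the independence constraint and bounds the loss of linear estimation in terms of the *sum* of the two KL divergences. Wu and Verdú [10] showed that the minimum mean-square error is discontinuous in general, but regular in the signal law when the additive noise is fixed and smooth. In control, regret over Gelbrich balls is studied for the linear quadratic regulator in [11], and affine policies can be suboptimal in the worst case when means are uncertain [12, App. E.3]. To our knowledge, neither question has been studied for Sinkhorn sets.

We answer both questions up to constant factors, for small $\epsilon$ and a small excess $r$ over the minimal radii, assuming that every noise block affects the nominal cost. The answers depend on the least number $k$ of blocks in a nonzero linear combination of the outputs.

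- Linear policies cease to be best-case optimal when $r$ has order $\epsilon^{2k/(2k-1)}$ (Theorem 1).
- The largest loss from linearity has order $r+\min\{1,r/\epsilon\}^k$. The DR policy of [1] has regret of this order, and no causal policy improves on it by more than a constant factor (Theorem 2).
- For the noise model of [1], with invertible dynamics, independent sensors, and uniform conditioning bounds, the threshold has order $\epsilon^{4/3}$ uniformly in the horizon (Theorem 3).

The proof has three steps. First, we bound the loss from linearity by squared Wasserstein distances plus *products* of $k$ KL divergences, when these divergences are at most one. This inequality holds independently of any ambiguity set. For $k\ge2$, it can be of much smaller order than a bound in terms of their sum. Second, we match the product term with $k$ densities whose rapid oscillations interfere in the output. Last, we compare this gain with the gain from spending the same budget on smaller covariances.

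The first step uses Hoeffding's decomposition [15] and a standard coupling bound for Gaussian channels (see, e.g., [16]). The second is related to information embedding [17]. The exponent $k$ has a discrete analogue in the reduction of bias by a linear code of minimum distance $k$ [18].

*Notation:* $\mathcal P_0$ denotes the zero-mean distributions, $\|\cdot\|$ the Euclidean or spectral norm, and $A^\dagger$ the pseudoinverse. We write $\lesssim$, $\gtrsim$, $\asymp$ for inequalities up to positive constants. Constants, including the generic $c,c'$, may depend on the system, horizon, cost, and nominal and reference covariances. They never depend on $\epsilon$, $r$, or the member of the ambiguity set.

## II. Preliminaries

*Definition 1 (Sinkhorn discrepancy [13], [1]):* For $\hat{\mathbb P}=\mathcal N(0,\hat\Sigma)$ and $\nu=\mathcal N(0,\Omega)$ with $\hat\Sigma,\Omega\succ0$, let
$$
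W_\epsilon(\hat{\mathbb P},\mathbb Q)=\inf_{\gamma}\big\{\mathbb E_\gamma\|x-y\|^2+\epsilon\,\mathrm{KL}(\gamma\|\hat{\mathbb P}\times\nu)\big\},
$$
where $\gamma$ ranges over the couplings of $\hat{\mathbb P}$ and $\mathbb Q$. We write $W_0$ for the squared 2-Wasserstein distance between any two laws.

For $\epsilon>0$, set $N=(I+\frac\epsilon2\Omega^{-1})^{-1}$. Let $\gamma^\circ$ be the law of $(x,y)$ with $x\sim\hat{\mathbb P}$ and $y\mid x\sim\mathcal N(Nx,\frac\epsilon2N)$. This conditional law is proportional to $e^{-\|x-y\|^2/\epsilon}\nu(\mathrm dy)$. Hence, as in [13],
$$
W_\epsilon(\hat{\mathbb P},\mathbb Q)=\underline\rho+\epsilon\min_\gamma\mathrm{KL}(\gamma\|\gamma^\circ),\tag{1}
$$
where
$$
\underline\rho=\tfrac\epsilon2\log\det\big(I+\tfrac2\epsilon\Omega\big)+\tfrac\epsilon2\operatorname{Tr}\big((\Omega+\tfrac\epsilon2I)^{-1}\hat\Sigma\big).
$$
The minimum in (1) exists because the couplings form a weakly compact set and KL is lower semicontinuous. The smallest feasible radius is therefore $\underline\rho$. It is attained only by the centered Gaussian with covariance
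$$
\Sigma^\circ=N\hat\Sigma N+\tfrac\epsilon2N=\hat\Sigma+O(\epsilon).
$$

*Remark 1:* This value of $\underline\rho$ differs from the expression in [1], where the minimizer is taken to be $\hat{\mathbb P}*\mathcal N(0,\frac\epsilon2I)$. We need the exact value because our thresholds lie at distance $o(\epsilon)$ from it.

We use the chain rule, data processing, and joint convexity for KL, as well as $\mathrm{KL}\le\chi^2$. We also use Talagrand's inequality [14]: for $V\succ0$,
$$
W_0\big(\mathbb Q,\mathcal N(\bar y,V)\big)\le2\|V\|\,\mathrm{KL}\big(\mathbb Q\|\mathcal N(\bar y,V)\big).\tag{2}
$$
The left side is at least the squared distance between the means.

## III. Problem Formulation

For $t=0,\dots,T-1$, consider
$$
x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad y_t=C_tx_t+v_t,
$$
with $x_t\in\mathbb R^d$ and $y_t\in\mathbb R^p$. The noise $\delta=(x_0,w_{0:T-1},v_{0:T-1})$ is partitioned into independent blocks $\delta_1,\dots,\delta_n$, each a subvector of one of $x_0,w_t,v_t$. The *standard blocks*, used in [1], are these vectors themselves. We write $w_{-1}=x_0$.

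Block $i$ has center $\hat{\mathbb P}_i=\mathcal N(0,\hat\Sigma_i)$ and reference $\mathcal N(0,\Omega_i)$, both nonsingular. These determine $N_i,\gamma_i^\circ,\underline\rho_i,\Sigma_i^\circ$ as in Section II. From now on, $\hat\Sigma$ and $\Sigma^\circ$ denote the corresponding block-diagonal matrices. The ambiguity set is
$$
\mathcal S=\Big\{\textstyle\bigotimes_i\mathbb P_i:\ \mathbb P_i\in\mathcal P_0,\ W_\epsilon(\hat{\mathbb P}_i,\mathbb P_i)\le\underline\rho_i+r\Big\}.
$$
Throughout, $\epsilon,r\in(0,r_0]$ for a sufficiently small constant $r_0\le1$, and
$$
\kappa=\min\{1,r/\epsilon\}.
$$

A policy $\pi$ consists of measurable maps $u_t=\pi_t(y_{0:t})$. Given $Q_t\succeq0$ and $R_t\succ0$, let
$$
\mathcal J(\pi,\mathbb P)=\mathbb E_{\mathbb P}\Big[\sum_{t=0}^{T}x_t^\top Q_tx_t+\sum_{t=0}^{T-1}u_t^\top R_tu_t\Big],\qquad
\mathcal J^\star(\mathbb P)=\inf_\pi\mathcal J(\pi,\mathbb P).
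$$
Our first question is whether the best-case values
$$
b^\star=\inf_{\mathbb P\in\mathcal S}\inf_\pi\mathcal J(\pi,\mathbb P),\qquad
b^{\rm lin}=\inf_{\mathbb P\in\mathcal S}\ \inf_{\pi\text{ linear}}\mathcal J(\pi,\mathbb P)
$$
coincide. The second concerns the *regret* and the *linearity gap*,
$$
\mathcal R(\pi,\mathbb P)=\mathcal J(\pi,\mathbb P)-\mathcal J^\star(\mathbb P),\qquad
\Delta(\mathbb P)=\inf_{\pi\text{ linear}}\mathcal R(\pi,\mathbb P).
$$
Since the noise has zero mean, allowing affine policies changes nothing.

## IV. Analysis of the Best-Case Sinkhorn Problem

We first reduce the control problem to estimation. We then derive the estimates that bound $b^\star$ from below and from above, and compare them.

### A. Reduction to estimation from purified outputs

Let $\hat x_{t+1}=A_t\hat x_t+B_tu_t$ with $\hat x_0=0$. The purified outputs $\eta_t=y_t-C_t\hat x_t$ do not depend on the inputs, and causal functions of $y$ correspond to causal functions of $\eta$ [19, Prop. II.1]. Write $\eta_{0:t}=H_t\delta$ and $H=H_{T-1}$. These matrices have full row rank because of the measurement noise.

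Define the Riccati recursion by $\Pi_T=Q_T$ and
$$
\Theta_t=R_t+B_t^\top\Pi_{t+1}B_t,\quad K_t=\Theta_t^{-1}B_t^\top\Pi_{t+1}A_t,\quad
\Pi_t=Q_t+A_t^\top\Pi_{t+1}A_t-K_t^\top\Theta_tK_t.
$$
Set $z_t=\Theta_t^{1/2}K_t(x_t-\hat x_t)=Z_t\delta$ and $q_t=-\Theta_t^{1/2}(u_t+K_t\hat x_t)$. The map $u\mapsto q$ is linear, causal, and causally invertible, so a policy amounts to a choice of functions $q_t(\eta_{0:t})$. If $\mathbb P$ has covariance $\Sigma$, completing the squares gives
$$
\mathcal J(\pi,\mathbb P)=\operatorname{Tr}(F\Sigma)+\sum_t\mathbb E_{\mathbb P}\|z_t-q_t\|^2,\qquad F=\operatorname{diag}(\Pi_0,\dots,\Pi_T,0).\tag{3}
$$

The optimal policy is thus $q_t=\mathbb E_{\mathbb P}[z_t\mid\eta_{0:t}]$. The best linear policy is the LQG policy $\pi^\Sigma$, given by $q_t=L_t(\Sigma)\eta_{0:t}$ with $L_t(\Sigma)=Z_t\Sigma H_t^\top(H_t\Sigma H_t^\top)^{-1}$. Define
$$
E_t=Z_t-L_t(\Sigma)H_t,\qquad e_t=E_t\delta,\qquad\Lambda(\Sigma)=F+\sum_tE_t^\top E_t.
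$$
These matrices are smooth in $\Sigma\succ0$, and $e_t$ is uncorrelated with $\eta_{0:t}$. Under noise with covariance $\Sigma'$, the policy $\pi^\Sigma$ costs $\operatorname{Tr}(\Lambda(\Sigma)\Sigma')$. With $\mathcal L(\Sigma)=\operatorname{Tr}(\Lambda(\Sigma)\Sigma)$, we obtain
$$
\Delta(\mathbb P)=\mathcal L(\Sigma)-\mathcal J^\star(\mathbb P)=\sum_t\mathbb E_{\mathbb P}\big\|\mathbb E_{\mathbb P}[e_t\mid\eta_{0:t}]\big\|^2.\tag{4}
$$

*Assumption 1:* Every block affects the nominal LQG cost. That is, every diagonal block $\Lambda_{ii}(\hat\Sigma)$ is nonzero.

This holds, for example, if all $Q_t\succ0$ and the nominal LQG input depends on each measurement noise block.

*Definition 2:* The *output weight* $k$ is the least number of nonzero blocks of $H^\top\ell$ over all $\ell\ne0$.

*Remark 2:* If $\ell_t$ is the last nonzero component of $\ell$, then $v_t$ and $w_{t-1}$ enter $\ell^\top\eta$ with coefficients $\ell_t$ and $C_t^\top\ell_t$. Also, $\eta_0$ involves only $x_0$ and $v_0$. For the standard blocks, it follows that $k=2$ if every $C_t$ has full row rank. Otherwise $k=1$. For scalar blocks and $C_t=[1\ \cdots\ 1]$, we get $k=d+1$, so every positive integer occurs.

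### B. Estimates for a lower bound on $b^\star$

Let $\mathbb P$ be any product of zero-mean laws, with covariance $\Sigma\succ0$. Set
$$
\mathbb G=\mathcal N(0,\Sigma),\quad D_i=\mathrm{KL}(\mathbb P_i\|\mathbb G_i),\quad\mathcal W_i=W_0(\mathbb P_i,\mathbb G_i),\quad\sigma_k=\sum_{|S|=k}\prod_{i\in S}D_i,
$$
where $S$ denotes a set of blocks. Let $\xi$ be an independent standard Gaussian vector. For a matrix $X$ of full row rank, let $\mathcal D(X)$ be the KL divergence of the law of
$$
O=(X\delta,\ \delta+\xi)
$$
under $\mathbb P$ from its law under $\mathbb G$. If $X$ acts on a subfamily of blocks, we restrict $\delta$ and $\xi$ to that subfamily. We write $X_S$ for the block columns indexed by $S$.

*Lemma 1:* $\Delta(\mathbb P)\le2(1+\|\Sigma\|)\,\|\Lambda(\Sigma)\|\,\mathcal D(H)$.

*Proof:* Apply block Gram-Schmidt to $(\eta_0,\dots,\eta_{T-1},\delta+\xi)$. This gives innovations $\iota_0,\dots,\iota_T$ that are jointly standard Gaussian under $\mathbb G$. Let $m_s=\mathbb E_{\mathbb P}[\iota_s\mid\iota_{0:s-1}]$. The chain rule and (2) give $\mathbb E_{\mathbb P}\|m\|^2\le2\mathcal D(H)$.

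The vector $E_t(\delta+\xi)$ is linear in $O$ and uncorrelated with $\eta_{0:t}$. It therefore equals $(\Psi\iota)_t$ for a matrix $\Psi$ with $\Psi_{ts}=0$ whenever $s\le t$. By the tower property,
$$
\mathbb E_{\mathbb P}[e_t\mid\eta_{0:t}]=\mathbb E_{\mathbb P}[(\Psi m)_t\mid\eta_{0:t}].
$$
Jensen's inequality and (4) give $\Delta(\mathbb P)\le\|\Psi\|^2\,\mathbb E_{\mathbb P}\|m\|^2$. Finally, $\Psi\Psi^\top$ is the covariance of the stacked vectors $E_t(\delta+\xi)$, so $\|\Psi\|^2\le(1+\|\Sigma\|)\|\Lambda(\Sigma)\|$. ∎

The next lemma removes, at a Wasserstein price, any blocks whose effect the other blocks can reproduce.

*Lemma 2:* If $X_S=X_{S^c}Y$ for some matrix $Y$, then
$$
\mathcal D(X)\le\mathcal D(X_{S^c})+\tfrac12\big(1+(1+\|\Sigma^{-1}\|)\|Y\|^2\big)\sum_{i\in S}\mathcal W_i.
$$

*Proof:* The hypothesis implies that $X_{S^c}$ has full row rank. Write $O=O'+J\delta_S$, where
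$$
O'=(X_{S^c}\delta_{S^c},\ \delta_{S^c}+\xi_{S^c},\ \xi_S),\qquad Jh=(X_Sh,\ 0,\ h).
$$
Under both laws, $O'$ is centered, is independent of $\delta_S$, and has the same covariance $V\succ0$. Couple the two laws of $\delta_S$ so that the difference $h$ satisfies $\mathbb E\|h\|^2=\sum_{i\in S}\mathcal W_i$. Joint convexity and the form of the Gaussian density give
$$
\mathcal D(X)\le\mathcal D(X_{S^c})+\tfrac12\mathbb E\big[(Jh)^\top V^{-1}Jh\big].
$$
Shifting $(\delta_{S^c},\xi_{S^c},\xi_S)$ by $(Yh,-Yh,h)$ shifts $O'$ by $Jh$. Data processing for this shift under $\mathbb G$ yields
$$
(Jh)^\top V^{-1}Jh\le(1+\|\Sigma^{-1}\|)\|Yh\|^2+\|h\|^2,
$$
which proves the claim. ∎

We now come to the main estimate.

*Lemma 3:* Suppose that all $D_i\le1$, and that for each $S$ with $|S|<k$ there is a matrix $Y_S$ with $X_S=X_{S^c}Y_S$. Then
$$
\mathcal D(X)\le c\Big(\sum_i\mathcal W_i+\sigma_k\Big),
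$$
where $c$ depends only on the number of blocks on which $X$ acts and on upper bounds for $\|\Sigma^{-1}\|$ and the $\|Y_S\|$.

*Proof:* Expectations in this proof are under $\mathbb G$, and constants depend only on the quantities just listed.

Let $\Phi(x)=|x|\log(1+|x|)$. This function is even and convex, satisfies $\Phi(x)\le x^2$, and satisfies $\Phi(\lambda x)\le\lambda^2\Phi(x)$ for $\lambda\ge1$. Consequently,
$$
\Phi(x_1+\dots+x_l)\le l\,\big(\Phi(x_1)+\dots+\Phi(x_l)\big).\tag{5}
$$
The ratio of $x\log x-x+1$ to $\Phi(x-1)$ is positive and continuous, with finite positive limits at $0$, $1$, and $\infty$. Thus a KL divergence with likelihood ratio $f$ is comparable to $\mathbb E\Phi(f-1)$, with universal constants.

Write $f_i=\mathrm d\mathbb P_i/\mathrm d\mathbb G_i$, $a_i=f_i-1$, and $\langle\cdot\rangle=\mathbb E[\,\cdot\mid O]$. A set subscript denotes a product, as in $f_U=\prod_{i\in U}f_i$. Then $\langle f_U\rangle$ is the likelihood ratio of $O$ when the blocks in $U$ follow $\mathbb P$ and the others follow $\mathbb G$. Applying Lemma 2 to that law gives
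$$
\mathbb E\Phi(\langle f_U\rangle-1)\lesssim\sum_i\mathcal W_i\qquad\text{if }|U|<k.\tag{6}
$$
The likelihood ratio of $O$ under $\mathbb P$ is $1+\sum_{S\ne\emptyset}\langle a_S\rangle$. By (5), it suffices to bound each $\mathbb E\Phi(\langle a_S\rangle)$.

If $0<|S|<k$, then
$$
\langle a_S\rangle=\sum_{U\subseteq S}(-1)^{|S\setminus U|}\big(\langle f_U\rangle-1\big),
$$
and (5) and (6) give the required bound.

If $|S|\ge k$, split $a_i=\beta_i+\pi_i$, where locally $\beta_i=a_i\mathbf 1_{\{f_i\le2\}}$ and $\pi_i=a_i\mathbf 1_{\{f_i>2\}}$. Then
$$
|\beta_i|\le1,\qquad0\le\pi_i\le f_i,\qquad\mathbb E\beta_i^2+\mathbb E\pi_i+\mathbb E\Phi(\pi_i)\lesssim D_i.
$$
By (5), it is enough to treat each term $h=\beta_{S\setminus U}\pi_U$ with $U\subseteq S$. Note that $|h|\le\pi_U\le f_U$.

Suppose first that $|U|\ge k$. Jensen's inequality, the bound $\log(1+\pi_U)\le\sum_{i\in U}\log(1+\pi_i)$, and independence give
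$$
\mathbb E\Phi(\langle h\rangle)\le\mathbb E\Phi(\pi_U)\le\sum_{i\in U}\mathbb E\Phi(\pi_i)\prod_{j\in U\setminus\{i\}}\mathbb E\pi_j\lesssim\prod_{i\in U}D_i\le\sigma_k.
$$

Suppose next that $|U|<k$. On the event $\{\langle f_U\rangle\le2\}$, the conditional Cauchy-Schwarz inequality gives
$$
\Phi(\langle h\rangle)\le\langle h\rangle^2\le\langle\pi_U\rangle\langle\beta_{S\setminus U}^2\pi_U\rangle\le2\langle\beta_{S\setminus U}^2\pi_U\rangle.
$$
The expectation of the right side is $\lesssim\prod_{i\in S}D_i\le\sigma_k$. On the complementary event, $|\langle h\rangle|\le\langle f_U\rangle\le2(\langle f_U\rangle-1)$, so (6) bounds its contribution. ∎

*Proposition 1:* If all $D_i\le1$, then
$$
\Delta(\mathbb P)\lesssim\sum_iW_0(\mathbb P_i,\mathbb G_i)+\sum_{|S|=k}\prod_{i\in S}\mathrm{KL}(\mathbb P_i\|\mathbb G_i),\tag{7}
$$
uniformly for $\Sigma$ in any fixed compact set of positive definite matrices.

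*Proof:* By Definition 2, $H_{S^c}$ has full row rank whenever $|S|<k$. Apply Lemma 3 with $Y_S=H_{S^c}^\dagger H_S$, and then Lemma 1. ∎

We next show that the part of the radius spent on non-Gaussianity could instead be spent on reducing the covariance. The splitting in the proof is in the spirit of the Gelbrich inequality [1, Prop. 3].

*Lemma 4:* Let $\mathbb P\in\mathcal S$ have covariance $\Sigma$. Then $\mathbb G\in\mathcal S$ and $\|\Sigma-\Sigma^\circ\|\lesssim\sqrt r$. Moreover, there are $s_i\in[0,r]$ such that:

1. $D_i\le s_i/\epsilon$, and $\mathcal W_i\le6s_i$ if $r\le\epsilon$.
2. $\mathcal S$ contains a Gaussian with covariance blocks $\Sigma_i'\preceq\Sigma_i-c\,s_ir^{-1/2}I$.

*Proof:* Fix a block and drop its index. Let $\gamma$ attain the minimum in (1). Since $\mathrm{KL}(\gamma\|\gamma^\circ)<\infty$, it has a density and finite second moments. Let $\bar\gamma$ be the centered Gaussian with the same covariance. Under $\bar\gamma$, we have $x\sim\hat{\mathbb P}$ and $y\mid x\sim\mathcal N(Mx,V)$ for some $M$ and $V\succ0$, and $\Sigma=M\hat\Sigma M^\top+V$.

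Set $s=\epsilon\,\mathrm{KL}(\gamma\|\bar\gamma)$ and $\|M\|_*=\|N^{-1/2}M\hat\Sigma^{1/2}\|_F$. Because $\log(\mathrm d\bar\gamma/\mathrm d\gamma^\circ)$ is quadratic, $\mathrm{KL}(\gamma\|\gamma^\circ)=\mathrm{KL}(\gamma\|\bar\gamma)+\mathrm{KL}(\bar\gamma\|\gamma^\circ)$. Therefore
$$
s+\|M-N\|_*^2+\frac\epsilon2\sum_l(\lambda_l-1-\log\lambda_l)\le r,\tag{8}
$$
where the $\lambda_l$ are the eigenvalues of $(\frac\epsilon2N)^{-1}V$. In particular, the second marginal of $\bar\gamma$ is feasible.

From $\lambda-1-\log\lambda\ge(\sqrt\lambda-1)^2$ and $N\preceq I$, we get $\|V-\frac\epsilon2N\|\le\sqrt{2r\epsilon}+r$. Together with $\|M-N\|_*\le\sqrt r$, this proves the covariance estimate.

Data processing gives $D\le s/\epsilon$. If $r\le\epsilon$, then $\|V\|\le3\epsilon$. Applying (2) conditionally on $x$ and averaging gives $\mathcal W\le6s$.

Finally, replace $M$ by $(1-\tau)M$ in $\bar\gamma$, with $\tau=s/(3\sqrt r\|M\|_*)$. The second term of (8) grows by at most $2s/3+s^2/(9r)\le s$, so the new Gaussian marginal is feasible. Its covariance is $\Sigma-(2\tau-\tau^2)M\hat\Sigma M^\top$. For small $r_0$, the matrix $M$ is close to $I$ and $\tau\le1$, which proves the second claim. ∎

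The pairs $(M,V)$ satisfying (8) with $s=0$ form a compact set, so $b^{\rm lin}$ is attained by a Gaussian. Also, all covariances in $\mathcal S$ are within $O(\epsilon+\sqrt r)$ of $\hat\Sigma$. Under Assumption 1, they therefore satisfy
$$
\|\Lambda(\Sigma)\|\lesssim1,\qquad\operatorname{Tr}\Lambda_{ii}(\Sigma)\gtrsim1\quad\text{for all }i.\tag{9}
$$

*Corollary 1:* $\sup_{\mathbb P\in\mathcal S}\Delta(\mathbb P)\lesssim r+\kappa^k$.

*Proof:* If $r\le\epsilon$, combine Proposition 1 and Lemma 4. Otherwise $\kappa=1$, and $\Delta(\mathbb P)\le\mathcal L(\Sigma)\lesssim1$. ∎

### C. Construction for an upper bound on $b^\star$

To see the idea, let $y_0=x_0+v_0$ with standard Gaussian terms. Multiply the two densities by $1+\alpha\cos(\omega x_0)$ and $1+\alpha\cos((\omega+1)v_0)$. For large $\omega$, this moves mass only over tiny distances. Yet the phase of $y_0$ now carries information about $v_0$, which a sinusoidal correction to the Kalman estimate can extract.

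In general, fix $\ell$ such that $a=H^\top\ell$ has exactly $k$ nonzero blocks, indexed by $S_\star$. Let $t_0$ be the last time with $\ell_{t_0}\ne0$. As in Remark 2, some $j\in S_\star$ is a block of $v_{t_0}$.

*Proposition 2:* Let Assumption 1 hold. Let $\bar{\mathbb G}=\mathcal N(0,\bar\Sigma)\in\mathcal S$ satisfy $\bar\Sigma_i=\Sigma_i^\circ$ for $i\in S_\star$. Then there is $\mathbb P\in\mathcal S$ with $\mathrm d\mathbb P/\mathrm d\bar{\mathbb G}\le2^k$ such that
$$
\mathcal L(\bar\Sigma)-\mathcal J^\star(\mathbb P)\gtrsim\kappa^k\qquad\text{and}\qquad\Delta(\mathbb P)\gtrsim\kappa^k.
$$

*Proof:* Evaluate $E_t$, $e_t$, and $\Lambda$ at $\bar\Sigma$. The matrix $F$, and each $E_t$ with $t<t_0$, vanishes on block $j$. By (9), we can choose $g$ supported on block $j$ with $g^\top\bar\Sigma g=1$ and
$$
\sum_{t\ge t_0}\|E_t\bar\Sigma g\|^2=\lambda_{\max}\big(\bar\Sigma_j^{1/2}\Lambda_{jj}\bar\Sigma_j^{1/2}\big)\gtrsim1.\tag{10}
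$$

*The distribution.* Put $\alpha=\sqrt\kappa/2$ and $\theta=\omega a+g$. We let $\omega\to\infty$ with everything else fixed. For $i\notin S_\star$, take $\mathbb P_i=\bar{\mathbb G}_i$. For $i\in S_\star$, let $\mathbb P_i$ be the second marginal of $\gamma_i$, where
$$
\frac{\mathrm d\gamma_i}{\mathrm d\gamma_i^\circ}(x,y)=1+\alpha\Big(\cos(\theta_i^\top y)-\mathbb E_{\gamma_i^\circ}\big[\cos(\theta_i^\top y)\mid x\big]\Big).
$$
This density lies in $[0,2]$, preserves the first marginal, and is even in $(x,y)$. Also, $\mathrm{KL}(\gamma_i\|\gamma_i^\circ)\le\chi^2(\gamma_i\|\gamma_i^\circ)\le\alpha^2\le r/\epsilon$. Hence $\mathbb P\in\mathcal S$ by (1), and $\mathrm d\mathbb P/\mathrm d\bar{\mathbb G}\le2^k$.

The conditional expectation above has modulus at most $\exp(-\epsilon\theta_i^\top N_i\theta_i/4)$, which tends to zero. Thus, uniformly in $\delta$,
$$
\frac{\mathrm d\mathbb P}{\mathrm d\bar{\mathbb G}}=\prod_{i\in S_\star}\big(1+\alpha\cos(\theta_i^\top\delta_i)\big)+o(1).\tag{11}
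$$
By the Riemann-Lebesgue lemma, the covariance $\Sigma$ of $\mathbb P$ tends to $\bar\Sigma$.

*The policy.* For $t\ge t_0$, define
$$
\phi_t=g^\top\delta-\mathbb E_{\bar{\mathbb G}}[g^\top\delta\mid\eta_{0:t}],\qquad
\psi_t=\theta^\top\delta-\phi_t=\omega\ell^\top\eta+\mathbb E_{\bar{\mathbb G}}[g^\top\delta\mid\eta_{0:t}].
$$
Then $\psi_t$ is a linear function of $\eta_{0:t}$. Under $\bar{\mathbb G}$, we have $\operatorname{Var}\phi_t\le1$ and $\operatorname{Cov}(e_t,\phi_t)=E_t\bar\Sigma g$.

Let $h_t=\mathbb E_{\mathbb P}[e_t\sin\psi_t]$. Insert (11) and expand the sine and the cosines into complex exponentials. Each term is a Fourier integral whose frequency on block $i\in S_\star$ is $\omega(n_i\pm1)a_i+O(1)$. Here $n_i\in\{-1,0,1\}$, and the sign, which comes from the sine, is common to all blocks. By the Riemann-Lebesgue lemma, only the two terms with all $n_i=\mp1$ survive. Gaussian integration by parts then gives
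$$
h_t\longrightarrow-(\alpha/2)^k\,\mathbb E_{\bar{\mathbb G}}[e_t\sin\phi_t]=-(\alpha/2)^k\exp\big(-\tfrac12\operatorname{Var}\phi_t\big)E_t\bar\Sigma g.
$$
By (10), $\lim_{\omega\to\infty}\sum_{t\ge t_0}\|h_t\|^2\gtrsim\kappa^k$.

Modify $\pi^{\bar\Sigma}$ by adding $h_t\sin\psi_t$ to $q_t$ for each $t\ge t_0$. By (3), this lowers the cost under $\mathbb P$ by
$$
\sum_{t\ge t_0}\|h_t\|^2\big(2-\mathbb E_{\mathbb P}\sin^2\psi_t\big)\ge\sum_{t\ge t_0}\|h_t\|^2.
$$
Both $\mathcal J(\pi^{\bar\Sigma},\mathbb P)$ and $\mathcal L(\Sigma)$ tend to $\mathcal L(\bar\Sigma)$. The two claims follow for large $\omega$. ∎

### D. The critical radius

Shrinking the covariances gains order $\sqrt r$, while the construction above gains order $\kappa^k$. These orders meet at $r=\epsilon^{2k/(2k-1)}$. The next theorem shows that, below a constant multiple of this value, non-Gaussian noise brings no gain at all.

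*Theorem 1:* Under Assumption 1, there are $r_0,c_1,c_2>0$ such that the following hold for all $\epsilon,r\in(0,r_0]$.

1. If $r\le c_1\epsilon^{2k/(2k-1)}$, then $b^\star=b^{\rm lin}$. The value is attained, and every optimal pair consists of a Gaussian distribution and, up to null sets, its LQG policy.
2. If $r\ge c_2\epsilon^{2k/(2k-1)}$, then $b^{\rm lin}-b^\star\asymp\kappa^k$. In particular, no linear policy and no Gaussian distribution is optimal.

*Proof:* For the first claim, take $c_1\le1$, so that $r\le\epsilon$. Let $\mathbb P\in\mathcal S$ have covariance $\Sigma$. Take $s_i$ and $\Sigma'$ from Lemma 4, and put $s=\sum_is_i$. Using $\pi^\Sigma$ against $\mathcal N(0,\Sigma')$ and applying (9), we get
$$
b^{\rm lin}\le\operatorname{Tr}(\Lambda(\Sigma)\Sigma')\le\mathcal L(\Sigma)-c\,s/\sqrt r.
$$
Lemma 4 also gives $\sum_i\mathcal W_i\le6s$ and $\sigma_k\lesssim(r/\epsilon)^{k-1}s/\epsilon$. By (4) and (7),
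$$
\mathcal J^\star(\mathbb P)\ge b^{\rm lin}+\frac s{\sqrt r}\Big(c-c'\sqrt r-c'\,\frac{r^{k-1/2}}{\epsilon^k}\Big).\tag{12}
$$
For small $r_0$ and $c_1$, the bracket is positive. Hence $\mathcal J^\star(\mathbb P)\ge b^{\rm lin}$. Equality forces $s=0$, so all $D_i=0$ and $\mathbb P$ is Gaussian. The statement about the policy follows from (3).

For the second claim, let $\mathcal N(0,\Sigma^\flat)$ attain $b^{\rm lin}$. Obtain $\bar\Sigma$ from $\Sigma^\flat$ by resetting the $k$ blocks in $S_\star$ to $\Sigma_i^\circ$. By Lemma 4 and (9),
$$
\mathcal L(\bar\Sigma)\le\operatorname{Tr}(\Lambda(\Sigma^\flat)\bar\Sigma)\le b^{\rm lin}+c'\sqrt r.
$$
Proposition 2 now gives $b^\star\le b^{\rm lin}+c'\sqrt r-c\kappa^k$. Moreover,
$$
\sqrt r/\kappa^k=\max\{\sqrt r,\ \epsilon^kr^{1/2-k}\}\le\max\{\sqrt{r_0},\ c_2^{1/2-k}\}.
$$
For small $r_0$ and large $c_2$, this yields $b^{\rm lin}-b^\star\gtrsim\kappa^k$ and $r\le\kappa^k$. The reverse bound follows from $b^{\rm lin}-b^\star\le\sup_{\mathcal S}\Delta$ and Corollary 1. ∎

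The same estimates answer our second question.

*Theorem 2:* Under Assumption 1, for sufficiently small $r_0$ and all $\epsilon,r\in(0,r_0]$,
$$
\sup_{\mathbb P\in\mathcal S}\Delta(\mathbb P)\ \asymp\ \inf_\pi\sup_{\mathbb P\in\mathcal S}\mathcal R(\pi,\mathbb P)\ \asymp\ r+\min\{1,r/\epsilon\}^k.
$$
The LQG policy designed for the covariance of any member of $\mathcal S$ attains this order of regret.

*Proof:* Let $\Sigma'$ be such a covariance, and let $\mathbb P\in\mathcal S$ have covariance $\Sigma$. Orthogonality in (3) gives
$$
\mathcal R(\pi^{\Sigma'},\mathbb P)=\Delta(\mathbb P)+\sum_t\mathbb E_{\mathbb P}\big\|(L_t(\Sigma')-L_t(\Sigma))\eta_{0:t}\big\|^2.
$$
The sum is $O(r)$ by Lemma 4, so Corollary 1 gives both upper bounds.

Let $\mathbb G^\circ=\mathcal N(0,\Sigma^\circ)$ and $\pi^\circ=\pi^{\Sigma^\circ}$. The lower bound on the gap follows from Proposition 2 with $\bar{\mathbb G}=\mathbb G^\circ$ and the first claim of Lemma 5 in the Appendix.

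For the regret, (3) gives $\mathcal R(\pi,\mathbb P)=\sum_t\mathbb E_{\mathbb P}\|q_t-\mathbb E_{\mathbb P}[z_t\mid\eta_{0:t}]\|^2$. If $\mathrm d\mathbb P/\mathrm d\mathbb G^\circ\le2^k$, the triangle inequality therefore yields, for every policy $\pi$,
$$
\mathcal R(\pi^\circ,\mathbb P)\le2\mathcal R(\pi,\mathbb P)+2^{k+1}\mathcal R(\pi,\mathbb G^\circ).
$$
The left side is $\gtrsim\kappa^k$ for the law in Proposition 2. It is $\gtrsim r$ for the law in the second claim of Lemma 5. Since $\mathbb G^\circ\in\mathcal S$, the lower bound follows. ∎

For the standard blocks, the DR policy is the LQG policy for a worst-case Gaussian in $\mathcal S$ [1, Thm. 1]. Theorem 2 thus shows that it minimizes worst-case regret up to a constant factor. As $\epsilon,r\to0$, that regret vanishes if and only if $r/\epsilon\to0$.

### E. Uniformity in the horizon

The constant in Lemma 3 grows with the number of blocks. Under the following assumption, it suffices to apply that lemma to three blocks at a time.

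*Assumption 2:* The blocks are standard, each $A_t$ is invertible, and each $C_t$ has full row rank. For some $\mu\ge1$, the norms of $A_t$, $A_t^{-1}$, $C_t$, $C_t^\dagger$, $\hat\Sigma_i$, $\hat\Sigma_i^{-1}$, and $\Omega_i^{-1}$ are at most $\mu$. Moreover, every block-diagonal covariance with $\|\Sigma-\hat\Sigma\|\le1/(2\mu)$ satisfies $\|\Lambda(\Sigma)\|\le\mu$ and $\operatorname{Tr}\Lambda_{ii}(\Sigma)\ge1/\mu$ for all $i$.

*Theorem 3:* Under Assumption 2, Theorem 1 holds with $k=2$, and $r_0,c_1,c_2$ can be chosen to depend only on $\mu,d,p$.

*Proof:* Let $\mathbb P\in\mathcal S$ and $r\le\epsilon$. Let $S$ consist of the blocks $v_t$ with $t$ odd. If $T$ is even, also include $w_{T-1}$, which does not enter $\eta$.

Shifting $v_t$ by $h$ has the same effect on $\eta$ as shifting $(w_{t-1},w_t)$ by $(C_t^\dagger h,-A_tC_t^\dagger h)$, where any shift of $w_{T-1}$ can be omitted. These pairs of blocks are disjoint for distinct odd $t$. Thus Lemma 2 applies to $H$, with $\|Y\|$ bounded in terms of $\mu$.

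The remaining blocks form disjoint triples $(w_{t-1},v_t,w_t)$ with $t$ even. Apply to each triple the matrix
$$
X^{(t)}=\begin{bmatrix}C_t&I&0\\A_t&0&I\end{bmatrix}.
$$
The second block rows recursively determine $x_t-\hat x_t$ at all odd times. Together with the first block rows, they determine $H_{S^c}\delta_{S^c}$. Data processing and independence give
$$
\mathcal D(H_{S^c})\le\sum_{t\text{ even}}\mathcal D(X^{(t)}).
$$
After deleting any one block column, $X^{(t)}$ has a right inverse bounded in terms of $\mu$. Lemma 3 therefore applies with three blocks and $k=2$. With Lemmas 1 and 2, it gives
$$
\Delta(\mathbb P)\le c(\mu)\sum_i\big(\mathcal W_i+D_i^2\big)\le c(\mu)\Big(6+\frac r{\epsilon^2}\Big)\sum_is_i.
$$
Use this in place of (7) to obtain (12). The other constants that determine $r_0,c_1,c_2$ come from Lemma 4, (9), and (10). They depend only on $\mu,d,p$. ∎

## V. Example

The experiments in [1] use
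$$
A=\begin{bmatrix}1.1&0.1\\0&1.1\end{bmatrix},\qquad B=\begin{bmatrix}1\\1\end{bmatrix},\qquad C=Q=I,\qquad R=1.
$$
We verify Assumption 2 analytically, with $\mu$ independent of $T$. The argument covers any time-invariant data with standard blocks, invertible $A$ and $C$, $Q\succ0$, $B\ne0$, and stabilizable $(A,B)$. All bounds below are uniform in $t$, $T$, and $\Sigma$ near $\hat\Sigma$.

The matrices $\Pi_t\succeq Q$ are bounded by stabilizability. This bounds $F$ and gives $\operatorname{Tr}\Lambda_{ii}\ge\operatorname{Tr}Q$ for $x_0$ and each $w_t$. It also bounds the norm of $\Theta_t^{1/2}K_t=\Theta_t^{-1/2}B^\top\Pi_{t+1}A$ above and away from zero.

The vector $e_t$ is $\Theta_t^{1/2}K_t$ times the Kalman filtering error. The prediction covariance $\Xi_t$ is bounded below by the covariance of $w_{t-1}$, and bounded above because $C$ is invertible. Hence the Kalman gain and its inverse are bounded. This gives a positive lower bound on $\operatorname{Tr}\Lambda_{ii}$ for each $v_t$.

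Finally, the error transition matrices $\bar A_t$ satisfy
$$
\bar A_t\Xi_t\bar A_t^\top\preceq\Xi_{t+1}-\operatorname{Cov}(w_t)\preceq(1-c)\,\Xi_{t+1}.
$$
Their products decay geometrically, so $\|\Lambda(\Sigma)\|$ is bounded. For small $\epsilon$, the critical excess radius of this system therefore has order $\epsilon^{4/3}$, uniformly in the horizon.

## VI. Conclusion

We studied small Gaussian-centered Sinkhorn sets in which every independent noise block affects the nominal cost. Linear policies are exactly optimal in the best case up to an excess radius of order $\epsilon^{2k/(2k-1)}$, and fail beyond it. Their largest loss over the set, and the minimax regret, have order $r+\min\{1,r/\epsilon\}^k$. These orders are sharp. We have not determined the optimal constants or the behavior between the two bounds of Theorem 1, and the constants in Theorem 2 depend on the horizon.

## Appendix

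The following lemma supplies the lower bounds of order $r$ in Theorem 2.

*Lemma 5:* Under Assumption 1, and for sufficiently small $r_0$:

1. Some $\mathbb P\in\mathcal S$ satisfies $\Delta(\mathbb P)\gtrsim r$.
2. Some $\mathbb P\in\mathcal S$ satisfies $\mathrm d\mathbb P/\mathrm d\mathbb G^\circ\le2$ and $\mathcal R(\pi^\circ,\mathbb P)\gtrsim r$.

*Proof:* Fix a block $j$ of $v_0$. By (9), some entry $e=g^\top\delta$ of some $e_t$, evaluated at $\Sigma^\circ$, has $\|g_j\|\asymp1$. Let $\zeta$ be the inner product of $g_j$ with the entries of $\eta_0$ in which $\delta_j$ appears. Then $\delta_j$ enters both $e$ and $\zeta$ with coefficient $g_j$.

In both constructions, the other blocks follow $\mathbb G^\circ$. We take $(x,y)\sim\gamma_j^\circ$ and $\tau=c\sqrt r$ for a small constant $c$.

For the first claim, set
$$
\delta_j=y+\tau\varphi(x)g_j,\qquad\varphi(x)=(g_j^\top N_jx)^2-\mathbb E(g_j^\top N_jx)^2.
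$$
This block has zero mean, and $\mathbb E\varphi^2\asymp1$. The law $\gamma$ of $(x,\delta_j)$ satisfies
$$
\epsilon\,\mathrm{KL}(\gamma\|\gamma_j^\circ)=\tau^2\,g_j^\top N_j^{-1}g_j\,\mathbb E\varphi^2\le r,
$$
so $\mathbb P\in\mathcal S$. Third moments add over independent centered blocks and vanish for the Gaussian ones. Hence
$$
\mathbb E_{\mathbb P}[e\zeta^2]=\mathbb E(g_j^\top\delta_j)^3=3\tau\|g_j\|^2\,\mathbb E\varphi^2+O(\tau^2).
$$
The covariance of $\mathbb P$ is $\Sigma^\circ+O(\tau^2)$. The same entry $e'$ of $e_t$, evaluated at this covariance, therefore satisfies $\mathbb E_{\mathbb P}[e'\zeta^2]\gtrsim\tau$. By (4) and the Cauchy-Schwarz inequality,
$$
\Delta(\mathbb P)\ge\frac{(\mathbb E_{\mathbb P}[e'\zeta^2])^2}{\mathbb E_{\mathbb P}\zeta^4}\gtrsim r.
$$

For the second claim, set $\delta_j=y-\tau N_jx$. Now $\epsilon\,\mathrm{KL}(\gamma\|\gamma_j^\circ)=\tau^2\operatorname{Tr}(N_j\hat\Sigma_j)\le r$. The block is Gaussian with covariance
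$$
\Sigma_j^\circ-(2\tau-\tau^2)N_j\hat\Sigma_jN_j\preceq\Sigma_j^\circ,
$$
so $\mathrm d\mathbb P/\mathrm d\mathbb G^\circ\le2$ for small $r_0$. Since $\mathbb E_{\mathbb G^\circ}[e\zeta]=0$, we have
$$
\mathbb E_{\mathbb P}[e\zeta]=-(2\tau-\tau^2)\,g_j^\top N_j\hat\Sigma_jN_jg_j.
$$
Consequently,
$$
\mathcal R(\pi^\circ,\mathbb P)\ge\mathbb E_{\mathbb P}\big(\mathbb E_{\mathbb P}[e\mid\eta_{0:t}]\big)^2\ge\frac{(\mathbb E_{\mathbb P}[e\zeta])^2}{\mathbb E_{\mathbb P}\zeta^2}\gtrsim r,
$$
which completes the proof. ∎
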